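# How Long Can a Graph Spanning Ratio Be Monitored on a Finite Training Sample?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph spanning ratio detector of Papagiannouli, Sun and Spokoiny learns its threshold by resampling $N$ change-free observations. We ask for how many later observations such a threshold can be trusted. For a general statistic the answer is of order $N$. For the spanning ratio of the mean, on a window of $n+n$ observations, it is far larger. For any connected graph, and with no moment or smoothness assumption, resampling calibrates run lengths up to $o(N^n)$. This holds in fixed dimension, and in every dimension once the threshold is enlarged by a factor depending only on $n$. For the complete graph, long windows and Gaussian data with unknown covariance, resampling calibrates run lengths up to $\exp(o(\sqrt N))$, uniformly in the dimension. No calibration method can improve either range. For the spanning ratio of the variance, no distribution-free method goes beyond order $N$.

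## 1 Introduction

Since the work of Page [16], a sequential detector has been judged by how long it runs before a false alarm. When the pre-change distribution is unknown, the threshold is often found by resampling a change-free training sample [5, 12, 14]. The desired run length may be much longer than that sample. Resampling must then estimate the probability of an event that has never been observed.

Papagiannouli, Sun and Spokoiny [1] calibrate the graph spanning ratio (GSR) in this way. The GSR compares the squared edge lengths of a graph on a window with those of graphs on its two halves. Their resampled stream is as long as the training sample. Their validity statement [1, Theorem 3.2] rests on moment conditions and a normal approximation for $n\gg d^2$. We ask: *what is the longest run length that $N$ training observations can calibrate, and does resampling attain it?*

General theory stops at order $N$. Hoeffding's variance bound for U-statistics [8] gives small relative error only for probabilities much larger than $n/N$. Uniform subsampling theory [17] and randomization tests under arbitrary covariances [18] concern fixed levels. Batch predictive inference [13] is valid at any level, but requires a monotone function of scalar scores of the individual observations.

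The closest results on very small levels concern Studentized scalar statistics. Fan, Hall and Yao [7] and Chang, Shao and Zhou [4] justify bootstrap calibration in moderate deviation ranges under moment conditions. Hotelling [10] and Zholud [19] describe the extreme tail at a fixed sample size, for regular densities.

Our findings are as follows.

1. **Unknown distributions.** The GSR of the mean can be calibrated for run lengths $o(N^n)$, on any connected graph. For regular densities the range grows to $o(N^{2n})$.
2. **High dimension.** For Gaussian data and long windows, run length $H$ requires only $N\gg\log^2H$, whatever the dimension and covariance.
3. **Optimality.** The ranges $o(N^n)$ and $\exp(o(\sqrt N))$ are optimal among all methods. The GSR of the variance admits no distribution-free extrapolation.

The reason for the first finding is that a single outlier inflates both terms of the ratio. A large ratio requires two tight clusters of $n$ points. We show that fixing $j$ observations can therefore raise an alarm probability $p$ only to about $p^{1-j/n}$. Bounds of this kind are called globalness conditions in combinatorics [11], and they feed a standard second moment computation.

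Section 2 sets up the problem, Section 3 states the results, and the Appendix contains the proofs.

## 2 Method: resampled thresholds for the spanning ratio

### 2.1 Notation

Observations are i.i.d. with law $\mathcal F$ on $\mathbb R^d$. A window consists of a left half and a right half of $n\ge2$ observations each. For a graph $G$ on observations, put $\|W_G\|^2=\sum_{\{i,j\}\in G}\|Y_i-Y_j\|^2$.

A *graph rule* assigns, measurably, a connected simple graph to each finite sequence of points. The complete graph and the minimum spanning tree are examples. Let $G_{2n}$, $G^l_n$ and $G^r_n$ be the graphs on the window and on its halves. The symmetric-window ratios of [1] are

$$
R=R_{\mu,n}=\frac{\|W_{G_{2n}}\|^2}{2\|W_{G^l_n}\|^2+2\|W_{G^r_n}\|^2}-1,
\qquad
R_{\sigma+,n}=\frac{\|W_{G^r_n}\|^2}{\|W_{G^l_n}\|^2}.
$$

A positive number divided by zero is $\infty$. A statistic of the form $0/0$ is set to $0$.

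### 2.2 Threshold for detection

Let $Y_1,\dots,Y_N$ be the training sample, with $N\ge2n$. Write $\mathbb P^b$ for sampling from it in order and without replacement, as in the permutation procedure of [1]. For a per-window level $\alpha\in(0,1)$, define

$$
\rho^b=\inf\{x:\mathbb P^b(R\ge x)\le\alpha\},\qquad p(x)=\mathbb P(R>x).
$$

The definition gives

$$
\rho^b<x\ \Rightarrow\ \mathbb P^b(R\ge x)\le\alpha,
\qquad
\rho^b>x\ \Rightarrow\ \mathbb P^b(R\ge x)>\alpha .\tag{2.1}
$$

The detector slides the window along a new stream and stops when $R>\rho^b$. Given the training sample, its true false alarm rate is $p=p(\rho^b)$. The probability of an alarm within $H$ windows is at most $Hp$. Since disjoint windows are independent, the mean run length lies between $1/(2p)$ and $2n/p$. The question is therefore how small $\alpha$ may be while $p(\rho^b)/\alpha$ stays close to one.

## 3 Theoretical validation

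### 3.1 Type I error: unknown distributions

Put $x_0=2^{14}n^3$ and $\kappa=2^{16}n^6$. These constants are not optimized.

**Theorem 3.1 (Level in any dimension).** For every law, dimension and graph rule, the threshold $\rho^+=\kappa(1+\rho^b)$ satisfies

$$
\mathbb P\big\{p(\rho^+)>2\alpha\big\}\le\frac{32n^2}{N\alpha^{1/n}} .
$$

The same holds for data in any separable metric space.

The enlarged threshold is not vacuous. By (2.1) and Markov's inequality, $\mathbb P(\rho^b>x)\le\mathbb P(R\ge x)/\alpha$, so $\rho^b$ is controlled by the true quantiles. In fixed dimension no enlargement is needed.

**Theorem 3.2 (Exact level).** There is $C=C(n,d)$ such that, for every law on $\mathbb R^d$, every graph rule and every $\eta\in(0,\frac12]$,

$$
\mathbb P\big\{p(\rho^b\vee x_0)>(1+\eta)\alpha\big\}\le\frac{C}{\eta^2N\alpha^{1/n}} .
$$

If $R$ has no atom in $[x_0,\infty]$ and $\alpha\le p(x_0)/2$, then also

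$$
\mathbb P\big\{|p(\rho^b)/\alpha-1|>\eta\big\}\le\frac{C}{\eta^2N\alpha^{1/n}} .
$$

Both theorems are proved in Appendix A.2. Unless $\mathcal F$ is a point mass, $p(x)>0$ for all finite $x$, because the two halves can fall near two distinct support points. The restriction $\alpha\le p(x_0)/2$ therefore holds for all small levels.

**Proposition 3.3 (Regular densities).** Suppose $\mathcal F$ has a bounded density and finite moments of all orders. Then Theorem 3.2 holds with $\alpha^{1/(2n)}$ in place of $\alpha^{1/n}$, and with $C$ depending also on $\mathcal F$.

The proof is in Appendix A.3. Resampling can go no further. If $p(x)=N^{-2n}/2$, then with probability at least $\frac12$ no training window exceeds $x$, and so $p(\rho^b)\ge N^{-2n}/2$ for every $\alpha$.

We next treat the maximum over time, which is the quantity calibrated in [1]. Let $M_H$ be the maximum of $R$ over $H$ consecutive windows. Let $\mathbb P^*$ denote the bootstrap, that is, sampling with replacement. Put $\rho^*_H=\inf\{x:\mathbb P^*(M_H\ge x)\le\gamma\}$.

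**Theorem 3.4 (Bootstrap validity over long horizons).** Fix $n$, $d$, a graph rule and $\gamma\in(0,1)$. Fix a law $\mathcal F$, not a point mass, under which $R$ has no atom in $[x_0,\infty]$. Let $N,H\to\infty$. If $H=o(N^n)$, then

$$
\mathbb P(M_H>\rho^*_H\mid Y_1,\dots,Y_N)\le\gamma+o_P(1).
$$

If $H=o(N^{n-1})$, the left side converges to $\gamma$ in probability.

The proof is in Appendix A.4. For $n\ge3$, the second statement covers the horizon $H=N-2n+1$ of [1], with a fixed window and no moment condition.

### 3.2 Type I error: high-dimensional Gaussian data

The constant in Theorem 3.2 grows exponentially in $nd$. The next result covers long windows and has absolute constants.

**Theorem 3.5 (Dimension-free exact level).** There are absolute constants $c,C>0$ with the following property. Let $\mathcal F$ be Gaussian with any nonzero covariance, in any dimension, and use the complete graph. If $\alpha\le\frac18$ and $L:=\log(n/\alpha)\le cn$, then for all $N\ge2n$ and $\eta\in(0,\frac12]$,

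$$
\mathbb P\big\{|p(\rho^b)/\alpha-1|>\eta\big\}\le\frac{CL}{\eta^2\sqrt N}.
$$

The proof is in Appendix A.5. Even a single window of training data, $N=2n$, calibrates all levels $\alpha=\exp(-o(\sqrt n))$ below $\frac18$.

### 3.3 Minimum size of the training sample

Let $\tilde\rho$ be an arbitrary, possibly randomized, function of the training sample.

**Theorem 3.6 (Lower bounds for all methods).**

(a) Fix a graph rule, and suppose $\tilde\rho$ is almost surely finite under some law on $\mathbb R^d$. For every $K\in(0,N/2]$, there is a law on $\mathbb R^d$ under which

$$
\mathbb P\Big\{p(\tilde\rho)\ge\tfrac12\big(\tfrac{K}{2N}\big)^n\Big\}\ge\tfrac12\,4^{-K}.
$$

For $R_{\sigma+,n}$ the same holds with false alarm rate at least $4^{-n}K/N$.

(b) Use the complete graph. For every $b>0$ there is $\eta>0$ such that the following holds for all large $N$, all $n$ and all $\alpha\le e^{-b\sqrt N}$. There are two Gaussian laws in a common dimension such that every $\tilde\rho$ satisfies, under one of them,

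$$
\mathbb P\{|p(\tilde\rho)/\alpha-1|>\eta\}\ge\tfrac14 .
$$

The proof is in Appendix A.6.

For fixed $n$, it follows that a nontrivial threshold can keep the rate below $2\alpha$ with probability tending to one, uniformly over all laws, if and only if $\alpha N^n\to\infty$. In the range of Theorem 3.5, uniformly accurate Gaussian calibration is possible if and only if $\log(1/\alpha)=o(\sqrt N)$.

## Conclusion

The longest run length that a training sample can calibrate depends strongly on the statistic. Over all laws it is of order $N$ for the GSR of the variance and of order $N^n$ for the GSR of the mean. For Gaussian data and long windows it is $\exp(o(\sqrt N))$ in every dimension.

The results have limits. Theorems 3.1 and 3.2 are informative mainly for short windows, and Theorem 3.5 concerns the per-window rate. Disconnected graphs, such as the nearest neighbour graph, are not covered.

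## Appendix A: Proof of theorems

### A.1 Geometry of a large ratio

Let $S$ be the diameter of the window, and let $D$ be the larger of the diameters of its halves. Put

$$
A_\varepsilon=\{S>0,\ D\le\varepsilon S\},\qquad Q(\varepsilon)=\mathbb P(A_\varepsilon).
$$

A connected graph on $k$ points of diameter $s$ satisfies $s^2/k\le\|W_G\|^2\le k^2s^2/2$. The lower bound is Cauchy–Schwarz along a path. Hence, when $S>0$,

$$
\frac{S^2}{4n^3D^2}\le1+R\le\frac{n^3S^2}{D^2}.\tag{A.1}
$$

For finite $x\ge x_0$, put $\varepsilon_x=(n^3/(1+x))^{1/2}\le2^{-7}$. Then

$$
A_{\varepsilon_x/(2n^3)}\subset\{R\ge x\}\subset A_{\varepsilon_x},
\qquad
A_{32\varepsilon_x}\subset\Big\{1+R\ge\frac{1+x}{2^{12}n^6}\Big\}.\tag{A.2}
$$

For points $v\ne w$, let $\mathrm{Box}(v,w,\delta)$ be the event that the left half lies within distance $\delta\|v-w\|$ of $v$ and the right half lies within that distance of $w$. The triangle inequality gives two facts.

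- If $\delta\le\frac14$, then $\mathrm{Box}(v,w,\delta)\subset A_{4\delta}$.
- If $\varepsilon\le\frac14$, then on $A_\varepsilon$ all distances between the halves are at least $S/2$. The window therefore lies in $\mathrm{Box}(v,w,2\varepsilon)$ for each of its left points $v$ and right points $w$.

Fix $\varepsilon\le2^{-7}$. A *box* is an event $\mathrm{Box}(v,w,8\varepsilon)$. The *star* at $v$ is the event that $Z\ne v$ and the window lies in $\mathrm{Box}(v,Z,2\varepsilon)$, where $Z$ is its first right point. The mirror images, with left and right exchanged, are also called stars. Boxes and stars are subsets of $A_{32\varepsilon}$. Let $\beta_{\rm box}$ and $\beta_{\rm star}$ be the suprema of their probabilities.

Write $\mathbb P(E\mid y_I)$ for the probability of $E$ when the positions in $I$ are fixed at the values $y_I$ and the others are i.i.d.

**Lemma A.1.** Let $I$ contain $j_1$ left and $j_2$ right positions, with $j=j_1\vee j_2\ge1$. For all $y_I$:

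1. If $E$ is a box, then $\mathbb P(E\mid y_I)\le\mathbb P(E)^{1-j/n}$.
2. If $E$ is a star, then $\mathbb P(E\mid y_I)\le(\mathbb P(E)\vee\beta_{\rm box})^{1-j/n}$.
3. $\mathbb P(A_\varepsilon\mid y_I)\le(\beta_{\rm box}\vee\beta_{\rm star})^{1-j/n}$.

*Proof.* For $j=n$ the bounds are read as $1$, so assume $j<n$.

(1) Let $a$ and $b$ be the masses of the two balls. Then $\mathbb P(E)=(ab)^n$ and $\mathbb P(E\mid y_I)\le a^{n-j_1}b^{n-j_2}\le(ab)^{n-j}$.

(2) Let $E$ be the star at $v$. Suppose first that a right point $w$ is fixed. On $E$ we have $\|v-w\|\ge\|v-Z\|/2$, so $E$ forces $\mathrm{Box}(v,w,8\varepsilon)$, and (1) applies.

Suppose next that only left points are fixed. Put $r=2\varepsilon\|v-Z\|$, and let $a$ be the mass of the ball of radius $r$ about $v$. Let $J$ indicate that $Z\neq v$ and that the right half lies within $r$ of $Z$. Both $a$ and $J$ depend only on the right half. By Jensen's inequality,

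$$
\mathbb P(E\mid y_I)\le\mathbb E[Ja^{n-j}]\le(\mathbb E[Ja^n])^{1-j/n}=\mathbb P(E)^{1-j/n}.\tag{A.3}
$$

(3) If points in both halves are fixed, $A_\varepsilon$ forces a box determined by $y_I$, and (1) applies. Otherwise it forces the star at one of the fixed points, and (A.3) applies. ∎

The dimension enters Theorem 3.2 only through the next lemma.

**Lemma A.2.** For every law on $\mathbb R^d$, every $\varepsilon\le\frac14$ and every $K\ge1$, we have $Q(\varepsilon)\le4(37K)^{2nd}Q(\varepsilon/K)$.

*Proof.* Put $\delta=\varepsilon/(16K)$. For each $k\in\mathbb Z$, partition $\mathbb R^d$ into the Voronoi cells of a maximal $\delta2^k$-separated set. The cells have diameter at most $2\delta2^k$. By comparing volumes, at most $(2\varepsilon/\delta+5)^d\le(37K)^d$ cells lie within distance $\varepsilon2^k$ of a given cell. Call an ordered pair of cells admissible if they contain points at a distance in $(2^{k-2},2^k]$.

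On $A_\varepsilon\cap\{2^{k-1}<S\le2^k\}$, let $P$ and $P'$ be cells of largest mass among those visited by the left and right halves, respectively. This pair is admissible. The left half lies in the cells that are within $\varepsilon2^k$ of $P$ and have mass at most $\mathcal F(P)$. The same holds for the right half and $P'$. Thus

$$
\mathbb P(A_\varepsilon,\ 2^{k-1}<S\le2^k)\le(37K)^{2nd}\sum_{(P,P')\text{ admissible}}\mathcal F(P)^n\mathcal F(P')^n .
$$

The sum is the probability that the two halves lie in the two cells of an admissible pair. On that event $2^{k-3}<S\le2^{k+1}$ and $D\le16\delta S$, so $A_{\varepsilon/K}$ occurs. Summing over $k$ counts each window at most four times. ∎

Lemma A.2 with $K=64n^3$, together with (A.2), gives

$$
Q(32\varepsilon_x)\le C_0\,\mathbb P(R\ge x),\qquad C_0=4(2368n^3)^{2nd}.\tag{A.4}
$$

By Lemma A.1(3), for all finite $x\ge x_0$, all $I$ and all $y_I$,

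$$
\mathbb P(R\ge x\mid y_I)\le C_0\,\mathbb P(R\ge x)^{1-|I|/n}.\tag{A.5}
$$

**Lemma A.3.** Let $E$ depend on $M\le N$ positions. Suppose $\mathbb P(E\mid y_I)\le C_1\beta^{1-|I|/n}$ for all nonempty $I$ and all $y_I$. If $u=M^2/(N\beta^{1/n})\le\frac12$, then $\mathbb P^b(E)$ has mean $\mathbb P(E)$ and variance at most $2C_1u\,\beta\,\mathbb P(E)$.

*Proof.* The variance is the covariance of the indicators of $E$ on two index tuples, averaged over independent uniform tuples. Disjoint tuples contribute zero. The tuples share exactly $j\ge1$ indices with probability at most $(M^2/N)^j$. In that case both events occur with probability at most $\mathbb P(E)\,C_1\beta^{1-j/n}$. Now sum the geometric series. ∎

### A.2 Proofs of Theorems 3.1 and 3.2

Let $\hat x\ge x_0$ be a random threshold. Since $p$ is right-continuous, $\{p(\hat x)>a\}$ is the increasing union of the events $\{\hat x<x\}$ over finite $x\ge x_0$ with $p(x)>a$. It suffices to bound $\mathbb P(\hat x<x)$ for each such $x$. We may also assume $u\le\frac12$ in Lemma A.3, since otherwise the claimed bounds exceed one.

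*Theorem 3.1.* By (A.1), $1+R\ge1/(4n^3)$ always, so $\rho^+\ge x_0$. Take $x$ with $p(x)>2\alpha$. Put $\varepsilon=\varepsilon_x$, so that $Q(\varepsilon)>2\alpha$. Choose an event $E$ as follows.

- If some box has probability at least $Q(\varepsilon)$, let $E$ be that box.
- Otherwise, if some star has probability at least $Q(\varepsilon)$, let $E$ be that star.
- Otherwise, let $E=A_\varepsilon$.

In each case $E\subset A_{32\varepsilon}$ and $\mathbb P(E)>2\alpha$. In each case Lemma A.1 gives $\mathbb P(E\mid y_I)\le\mathbb P(E)^{1-|I|/n}$.

If $\rho^+<x$, then (2.1) and (A.2) give $\mathbb P^b(E)\le\alpha<\mathbb P(E)/2$. By Chebyshev's inequality and Lemma A.3, this has probability at most $8u\le32n^2/(N\alpha^{1/n})$. The argument used only the triangle inequality, so it holds in any separable metric space. ∎

*Theorem 3.2.* Let $x\ge x_0$ and suppose $\beta=\mathbb P(R\ge x)\ge\alpha/2$. By (A.5), Lemma A.3 and Chebyshev's inequality,

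$$
\mathbb P\big\{|\mathbb P^b(R\ge x)/\beta-1|\ge\eta/2\big\}\le\frac{C}{\eta^2N\alpha^{1/n}}.\tag{A.6}
$$

If $p(x)>(1+\eta)\alpha$, then $\rho^b<x$ implies the event in (A.6), by (2.1). This proves the first claim.

For the second, choose $x_\pm\ge x_0$ with $p(x_\pm)=(1\pm\eta)\alpha$. A relative error above $\eta$ forces $\rho^b<x_+$ or $\rho^b>x_-$. Each of these implies the event in (A.6) at the corresponding point. ∎

### A.3 Proof of Proposition 3.3

Put $\varepsilon=\varepsilon_x$ and $\beta=\mathbb P(R\ge x)$. Constants may depend on $n$, $d$ and $\mathcal F$.

Take two disjoint closed cubes of positive mass, at distance $r$ from each other. Divide each into $O(\varepsilon^{-d})$ pieces of diameter at most $r\varepsilon/(2n^3)$. If the left half lies in one piece of the first cube and the right half in one piece of the second, then $R\ge x$ by (A.2). By convexity of $t\mapsto t^n$, it follows that $\beta\ge c\,\varepsilon^{2d(n-1)}$.

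Now consider two windows sharing $j$ observations. By Cauchy–Schwarz, we may assume that the shared observations occupy the same positions in both windows, $j_1$ on the left and $j_2$ on the right. Choose a representative of each of the four halves, using one common point for two halves that overlap. The number of remaining points is

$$
4(n-1)-(j_1-1)_+-(j_2-1)_+\ \ge\ (n-1)(4-j/n).
$$

Let $r^*$ be the largest norm of a representative. If both windows lie in $A_\varepsilon$, each remaining point is within $4\varepsilon r^*$ of its representative. Condition on the representatives, and use the density and moment bounds. The probability that both ratios are at least $x$ is then at most

$$
C\varepsilon^{d(n-1)(4-j/n)}\le C'\beta^{2-j/(2n)}.
$$

The proof of Lemma A.3 now gives (A.6) with $\alpha^{1/(2n)}$. The rest of the argument is unchanged. ∎

### A.4 Proof of Theorem 3.4

Put $m=2n$, and let $R(t)$ be the ratio of the window starting at time $t$. For any i.i.d. stream and any $x$, let $I_t$ indicate that $R(t)\ge x$ while $R(t+1),\dots,R(t+m-1)<x$. Put $\beta=\mathbb P(R\ge x)$ and $\pi=\mathbb EI_1$. We claim that

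$$
\frac{\beta(1-m\beta)}m\le\pi\le\beta,
\qquad
|\mathbb P(M_H<x)-e^{-H\pi}|\le17m^2\beta .\tag{A.7}
$$

The event $\{R(1)\ge x\}$ is independent of the event that $R(t)<x$ for all $m<t\le2m$. Together they force $I_t=1$ for some $t\le m$. This gives the first part.

For the second part we may assume $0<m\beta\le\frac12$. The events $\{M_H<x\}$ and $\{\sum_{t\le H}I_t=0\}$ differ with probability at most $m\beta$. Each $I_t$ is independent of the family of $I_s$ with $|s-t|>2m-2$. The Chen–Stein bound [2, Theorem 1] then states that

$$
\Big|\mathbb P\Big(\sum_{t\le H}I_t=0\Big)-e^{-H\pi}\Big|\le\frac{b_1+b_2}{H\pi}.
$$

Here $b_1$ sums $\mathbb EI_s\,\mathbb EI_t$ over $|s-t|\le2m-2$, and $b_2$ sums $\mathbb EI_sI_t$ over the same pairs with $s\ne t$. We have $I_sI_t=0$ if $0<|s-t|<m$, and $\mathbb EI_sI_t\le\beta^2$ if $|s-t|\ge m$. So $b_1+b_2\le8mH\beta^2$, and (A.7) follows.

Fix $\lambda>0$. For large $x$, the quantity $\pi$ is positive and continuous in $x$, and it tends to zero. We can therefore choose $x=x_H\to\infty$ with $H\pi=\lambda$. Then $\beta\asymp1/H$ and $\mathbb P(M_H>x_H)\to1-e^{-\lambda}$.

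Let $\beta^*$ and $\pi^*$ be the bootstrap counterparts of $\beta$ and $\pi$. Then (A.7) applies to them as well, and $\mathbb E\beta^*\le\beta+m^2/N\to0$.

*The case $H=o(N^n)$.* By (A.5) and Lemma A.3, $\mathbb P^b(I_1=1)/\pi\to1$ in probability. The first $2m-1$ bootstrap indices are distinct with probability $1-o(1)$. Hence $H\pi^*\ge\lambda-o_P(1)$. If $1-e^{-\lambda}>\gamma$, then (A.7) gives $\rho^*_H\ge x_H$ with probability tending to one. Letting $1-e^{-\lambda}$ decrease to $\gamma$ proves the first claim.

*The case $H=o(N^{n-1})$.* We show that draws with repeated indices contribute $o(\beta)$ to $\mathbb E\pi^*$. Those whose first $m$ indices are distinct contribute $O(\beta/N)$.

The first $m$ indices take exactly $m-i$ values with probability $O(N^{-i})$. Put $\varepsilon=\varepsilon_x$. On $A_\varepsilon$ no index occurs in both halves. Suppose the halves contain $n-i_1$ and $n-i_2$ distinct indices, where $i_1+i_2=i$.

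Let $X$ and $Z$ be the first points of the halves. Let $a$ and $b$ be the masses of the balls of radius $2\varepsilon\|X-Z\|$ about them. For this pattern of indices, Jensen's inequality and (A.4) bound the probability of $A_\varepsilon$ by

$$
\mathbb E[a^{n-1-i_1}b^{n-1-i_2};X\ne Z]
\le\big(\mathbb E[(ab)^{n-1};X\ne Z]\big)^{1-\frac{i_1\vee i_2}{n-1}}
\le C_0\,\beta^{1-\frac i{n-1}} .
$$

The last step uses $\mathbb E[(ab)^{n-1};X\ne Z]\le Q(8\varepsilon)$. Since $N\beta^{1/(n-1)}\to\infty$, the total contribution over $i\ge1$ is $o(\beta)$.

Thus $H\pi^*\to\lambda$ in probability. If $1-e^{-\lambda}<\gamma$, then $\rho^*_H\le x_H$ with probability tending to one. Letting $1-e^{-\lambda}$ increase to $\gamma$ completes the proof. ∎

### A.5 Proof of Theorem 3.5

We use three published facts about a nonzero Gaussian vector $\xi\sim\mathcal N(0,\Sigma)$. Let $\Phi$ be the standard normal distribution function.

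- **Ehrhard's inequality** [6]. The function $\psi(r)=\Phi^{-1}(\mathbb P(\|\xi\|\le r))$ is concave on $(0,\infty)$.
- **The Carbery–Wright inequality** [3]. A nonzero quadratic polynomial $f$ of $\xi$ satisfies $\mathbb P(|f|\le t\|f\|_{L^2})\le C\sqrt t$.
- **Hypercontractivity** [15]. If $V,V'$ are jointly Gaussian copies of $\xi$ with cross-covariance $q\Sigma$, then $\mathbb P(V\in A,V'\in A')\le[\mathbb P(V\in A)\,\mathbb P(V'\in A')]^{1/(1+|q|)}$.

The constant $c$ is chosen small at the end, and the constants in Steps 1–4 do not depend on it. We may assume $L\le c\sqrt N$, since otherwise the claim is trivial. Note that $n\ge1/c$.

By translation and scaling, take the mean to be zero and $\operatorname{tr}\Sigma=1$. Put $\sigma^2=\operatorname{tr}\Sigma^2\le1$. Fix $x$ with $p=p(x)\in[\alpha/2,3\alpha/2]$, so that $p\ge ne^{-L}/2$. The law of $R$ is continuous. As in Appendix A.2, it suffices to prove

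$$
\operatorname{Var}\mathbb P^b(R>x)\le Cp^2L/\sqrt N.\tag{A.8}
$$

Let $T_k$ denote a sum of $k$ independent copies of $\|\xi\|^2$. It has mean $k$ and variance $2k\sigma^2$. The inequality $s-\frac12\log(1+2s)\le s^2$ gives, for $s,t\ge0$,

$$
\mathbb Ee^{s(k-T_k)}\le e^{ks^2\sigma^2},\qquad
\mathbb P(T_k<k-t)\le e^{-t^2/(4k\sigma^2)}.\tag{A.9}
$$

Give the left indices the label $e_i=1$, the right indices $e_i=-1$, and all other indices $e_i=0$. For the complete graph, the analysis of variance identity gives

$$
R=\|V\|^2/T,\qquad V=(2n)^{-1/2}\sum_ie_iY_i,
$$

where $T$ is the within-half sum of squares. The variables $V\sim\xi$ and $T\sim T_\nu$ are independent, with $\nu=2n-2$. Put $\bar F(s)=\mathbb P(\|\xi\|^2>s)$, so that $p=\mathbb E\bar F(xT)$.

**Step 1: smoothness of the tail.** Let $s_0=r_0^2\le2$ be the median of $\|\xi\|^2$. By Carbery–Wright, both quartiles are at distance at least $c_1\sigma$ from $s_0$, for an absolute constant $c_1\le1$.

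Concavity of $\psi$ between the lower quartile and the median gives $r_0\psi'(r_0)\le C/\sigma$. For $r\ge r_0$, concavity and $\psi(r_0)=0$ then give

$$
r\psi'(r)=r_0\psi'(r)+(r-r_0)\psi'(r)\le C/\sigma+\psi(r).
$$

The normal hazard rate at $z\ge0$ is at most $1+z$. Also, $\bar F(r^2)\ge e^{-3L}$ implies $\psi(r)\le\sqrt{6L}$. Therefore

$$
-s\,(\log\bar F)'(s)\le C\sqrt L\,(\sigma^{-1}+\sqrt L)
\quad\text{if }s\ge s_0\text{ and }\bar F(s)\ge e^{-3L}.\tag{A.10}
$$

**Step 2: truncation.** Chebyshev's inequality gives $\mathbb P(T\le\nu+4\sigma\sqrt\nu)\ge\frac78$. Hence $\bar F(x(\nu+4\sigma\sqrt\nu))\le8p/7<\frac14$, and so

$$
x(\nu+4\sigma\sqrt\nu)\ge s_0(1+c_1\sigma/2).
$$

Put $t_0=\nu(1-c_1\sigma/8)$. For small $c$ it follows that $xt_0\ge s_0$. For small $c$, (A.9) also gives $\mathbb P(T<t_0)\le e^{-3L}$. Define

$$
g(t)=\bar F\big(x(t\vee t_0)\big)\vee e^{-3L}.
$$

This function is nonincreasing, and $\mathbb Eg(T)\le p+e^{-3L}\le p(1+2/n)$. By (A.10), $\log g$ is Lipschitz with constant $\ell=C\sqrt L(\sigma^{-1}+\sqrt L)/n$. Put $\delta=\min(4,7\sigma\sqrt L)$. Then

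$$
\ell\sigma\le CL/n,\qquad \ell\delta\le CL/n.\tag{A.11}
$$

**Step 3: two windows.** Consider two windows sharing $j\ge1$ indices, with labels $e$ and $e'$. Primes refer to the second window. Put

$$
q=\frac1{2n}\sum_ie_ie_i',\qquad a=\frac{L\sqrt j}{n}.
$$

Group the indices into cells according to the pair $(e_i,e_i')$. The within-cell sums of squares are independent of one another and of the cell means. The vectors $V,V'$ are functions of the cell means, and their cross-covariance is $q\Sigma$.

Decompose $T=T^{\rm sh}+T^{\rm own}+T^{\rm btw}$ into three independent parts:

- $T^{\rm sh}\sim T_k$, with $k\le j$, is the sum of squares within the shared cells. It is common to both windows.
- $T^{\rm own}$ is the sum of squares within the window's other cells.
- $T^{\rm btw}\sim T_b$, with $b\le4$, is the sum of squares between cells of the same half.

By (A.9) and nonnegativity, $\mathbb P(T^{\rm btw}<b-\delta)\le e^{-3L}$. Put $U=T^{\rm sh}+T^{\rm own}+b-\delta$, and define $U'$ likewise. Outside an event of probability at most $4e^{-3L}$, we have $T\ge U\vee t_0$ and $T'\ge U'\vee t_0$.

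The pair $(U,U')$ is independent of $(V,V')$. Applying hypercontractivity conditionally, and then Jensen's inequality, gives

$$
\mathbb P(R>x,R'>x)\le4e^{-3L}+\big(\mathbb E[g(U)g(U')]\big)^{1/(1+|q|)}.\tag{A.12}
$$

The Lipschitz property yields the two bounds

$$
g(U)\le g(T^{\rm own}+k+b)\,e^{\ell\delta+\ell(k-T^{\rm sh})_+},
$$

$$
\mathbb Eg(T)\ge\mathbb Eg(T^{\rm own}+k+b)\,e^{-\ell\sigma\sqrt{2(k+b)}}.
$$

The second also uses Jensen's inequality and $\mathbb E|T_{k+b}-k-b|\le\sigma\sqrt{2(k+b)}$. From $e^{z_+}\le e^z+|z|$ and (A.9),

$$
\mathbb Ee^{2\ell(k-T^{\rm sh})_+}\le\exp\big(4k\ell^2\sigma^2+2\ell\sigma\sqrt{2k}\big).
$$

The shared part and the two own parts are independent. Combining these bounds with (A.11) gives $\mathbb E[g(U)g(U')]\le p^2e^{C(a+a^2)}$.

Insert this into (A.12). We have $p^{2/(1+|q|)}\le p^2e^{2L|q|}$ and $e^{-3L}\le Cp^2a$. Therefore

$$
\mathbb P(R>x,R'>x)\le p^2\exp\big(2L|q|+C(a+a^2)\big).\tag{A.13}
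$$

This also holds for disjoint windows, where $q=a=0$.

**Step 4: averaging over the overlap.** Fix the first window and draw the second uniformly. Then $2nq=Z_l-Z_r$, where $Z_l$ and $Z_r$ are the sums of the labels $e_i$ over the halves of the second window.

A sum sampled without replacement is dominated, in convex order, by the sum sampled with replacement [9, Theorem 4]. Hence, for $0\le t\le1$,

$$
\mathbb EZ_l^2\le\frac{2n^2}N,\qquad
\mathbb Ee^{\pm tZ_l}\le e^{2n^2t^2/N},\qquad
\mathbb Ee^{tj}\le e^{8n^2t/N}.
$$

The same bounds hold for $Z_r$, and $\mathbb Ej=4n^2/N$. In particular, $\mathbb E(L|q|+a)^2\le CL^2/N$.

Apply $e^z-1\le ze^z$ and $a\le1+a^2$ to (A.13). For an absolute constant $C'$, this gives

$$
p^{-2}\operatorname{Var}\mathbb P^b(R>x)\le C\,\mathbb E\Big[(L|q|+a)\,e^{2L|q|+C'a^2}\Big].
$$

Since $L\le c\min(n,\sqrt N)$, the exponential bounds above show that $\mathbb Ee^{8L|q|}$ and $\mathbb Ee^{4C'a^2}$ are bounded when $c$ is small. Two applications of Cauchy–Schwarz give (A.8). ∎

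### A.6 Proof of Theorem 3.6

(a) Suppose $\tilde\rho$ is finite under $\mathcal F$. Choose $x$ with $\mathbb P_{\mathcal F}(\tilde\rho\le x)\ge\frac12$. Consider the law $(1-w)\mathcal F+w\delta_v$, where $w=K/N$ and $v\in\mathbb R^d$.

With probability $(1-w)^N\ge4^{-K}$, the whole training sample comes from $\mathcal F$. So $\tilde\rho\le x$ with probability at least $\frac124^{-K}$.

With probability at least $(w/2)^n$, a new window has its left half at $v$ and its right half drawn from $\mathcal F$. On this event, (A.1) shows that $R\to\infty$ as $\|v\|\to\infty$. Hence $p(x)\ge\frac12(w/2)^n$ for distant $v$.

For $R_{\sigma+,n}$ it suffices that one specified right point equals $v$ and all other points come from $\mathcal F$. This has probability at least $2w4^{-n}$, and the same argument applies.

(b) Take centred Gaussian laws with covariances

$$
\operatorname{diag}\Big(\theta,\frac{\tau}{d-1},\dots,\frac{\tau}{d-1}\Big),\qquad \theta\in\{1,\theta_1\},\quad \theta_1=1+N^{-1/2}.
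$$

The Kullback–Leibler divergence between the two training samples is $\frac N2(\theta_1-1-\log\theta_1)\le\frac14$. By Pinsker's inequality, their total variation distance is below $\frac12$.

Put $\nu=2n-2$. Let $d\to\infty$ and then $\tau\to\infty$. Then $\tau(\nu R-1)$ converges in law to $\theta\,\Xi$, where $\Xi=\chi_1^2-\chi^2_\nu/\nu$ with independent terms.

Put $\Gamma(u)=\mathbb P(\Xi>u)$. From the $\chi_1^2$ density, for $u,s\ge0$ and an absolute constant $c_2>0$,

$$
\Gamma(u+s)\le e^{-s/2}\,\Gamma(u),\qquad
\Gamma(u)\ge\tfrac12\mathbb P(\chi_1^2>u+2)\ge c_2e^{-u}.
$$

Choose $\eta>0$ with $(1-2\eta)e^{b/8}>1+2\eta$. Choose $u$ with $\Gamma(u)=(1-2\eta)\alpha$. For large $N$ we have $u\ge b\sqrt N/2$. Since $1-1/\theta_1\ge1/(2\sqrt N)$,

$$
\Gamma(u/\theta_1)\ge e^{b/8}\,\Gamma(u)>(1+2\eta)\alpha .
$$

Put $x=(1+u/\tau)/\nu$. For suitably large $\tau$ and $d$, we have $p(x)<(1-\eta)\alpha$ under $\theta=1$ and $p(x)>(1+\eta)\alpha$ under $\theta=\theta_1$.

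An accurate threshold must therefore lie below $x$ under the first law and above $x$ under the second. By the total variation bound, the two failure probabilities sum to at least $\frac12$. ∎
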